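\documentclass[12pt]{article}
\usepackage{a4,amsmath,amsthm,amssymb,natbib,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Stochastic, Variation and Extended Conditional Independence
  in a Single Separoid}
\author{Claude}
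\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Constantinou and Dawid proved restricted forms of the separoid axioms
  for extended conditional independence. We construct a symmetric
  relation between arbitrary combinations of stochastic and
  non-stochastic variables that satisfies all five axioms, with no
  condition on the sample space, the regime space or the variables. It
  reduces exactly to stochastic conditional independence, to variation
  independence and to pairwise extended conditional independence. The
  last of these agrees with the ordinary extended notion in discrete and
  dominated models. Every separoid deduction from a mixture of these
  premisses is therefore valid. We show that the word ``pairwise''
  cannot be removed in general. In the absence of variation premisses,
  we give a sharp condition under which it can.
\end{abstract}

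\section{Introduction}
\label{sec:intro}

Conditional independence owes much of its usefulness to its calculus.
\citet{D79} showed that a few formal rules govern sufficiency,
ancillarity and related concepts, once parameters are allowed to appear
beside random variables. These rules, later organised as the axioms of
a \emph{separoid} \citep{D01}, also govern variation independence, which
describes how non-stochastic quantities constrain each other's ranges.

Statistical arguments often use both kinds of independence at once.
Take the notion of a \emph{cut} \citep{BN78}. A model for data $R$ has
parameter $(K,\Lambda)$, the two components being variation independent.
The law of a statistic $T$ depends only on $K$, and the law of $R$ given
$T$ depends only on $\Lambda$. In symbols,
\[
  K\cip\Lambda,\qquad T\cip\Lambda\mid K,\qquad R\cip K\mid(T,\Lambda).
\]
Applied formally, the axioms yield $K\cip R\mid T$, which suggests that
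$T$ holds all the information about $K$. But this expression has a
parameter on the left and omits the nuisance parameter. What does it
mean? And may it be used as a step towards a conclusion whose meaning is
already fixed? The same questions arise in causal inference whenever the
regime is described by several decision variables.

\citet{CD}, hereafter CD, set out to bring the two kinds of independence
under one calculus. (Our numbering of their results follows the arXiv
version of December 2015.) For their \emph{extended conditional
  independence} they proved one-sided versions of the axioms. One of
these, P$4''$, needed a discrete regime space, discrete variables or a
dominating regime. For discrete regime spaces they justified free use of
the axioms on extended premisses (CD, Corollary~4.5). Their most general
result (CD, Theorem~7.1) admits decision variables in all three
positions. It requires them jointly to determine the regime, does not
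allow them to be reduced, and obtains weak union only in a restricted
form and under the conditions just listed.

Later work has strengthened the one-sided calculus. The transitional
conditional independence of \citet{F21} satisfies left and right
versions of every rule except symmetry on standard spaces; see also
\citet{C26}. As Forr\'e notes, it captures only corner cases of
variation independence. He also considers the conjunction of the two
relations, but a conjunction cannot accept a premiss that holds for only
one of them. The symmetric kernel independence of \citet{RERS} is a
semigraphoid, but does not express variation independence of the inputs.
Closest in spirit to our construction are the meta Markov properties of
\citet{DL93}; see also \citet{D01}. These apply variation independence
to marginal laws. They compare two regimes only when the conditioning
variable has the same law in both, and so do not recover sufficiency.

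Our main result, Theorem~\ref{thm:main}, gives a single relation that
satisfies all the axioms without restriction, and whose special cases
are exactly stochastic, variation and pairwise extended conditional
independence. To our knowledge no such relation was known, even for
finite models. The idea is to rank every possible distribution by its
relative entropy from the operating regime, and to use the independence
of ranking functions \citep{S94}.

Sections~\ref{sec:sep} and~\ref{sec:eci} fix the definitions, and
explain why neither a prior distribution nor the general definition of
CD can do the job. Section~\ref{sec:entropy} proves the main theorem and
interprets the new relation through profile likelihood.
Section~\ref{sec:common} determines how far the pairwise qualification
is needed, and in doing so settles the status of P$4''$.
Section~\ref{sec:app} gives two applications and Section~\ref{sec:disc}
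some closing comments.

\section{Separoids}
\label{sec:sep}

Let $(V,\preceq)$ be a join semilattice. We write $ab$ or $(a,b)$ for
the join of $a$ and $b$.

\begin{definition}[Separoid]
  A ternary relation on $V$ is a \emph{separoid} if it satisfies:
  \begin{itemize}
  \item[P1.] $a\cip b\mid c\ \Rightarrow\ b\cip a\mid c$.
  \item[P2.] $a\cip b\mid b$.
  \item[P3.] $a\cip b\mid c$ and $d\preceq b\ \Rightarrow\ a\cip d\mid c$.
  \item[P4.] $a\cip b\mid c$ and $d\preceq b\ \Rightarrow\ a\cip b\mid cd$.
  \item[P5.] $a\cip b\mid c$ and $a\cip d\mid bc\ \Rightarrow\ a\cip bd\mid c$.
  \end{itemize}
\end{definition}

\subsection{Stochastic and variation independence}

Fix a measurable space $(\Omega,\cA)$, a nonempty set $\cS$ of
\emph{regimes}, and probability measures $\mP_\sigma$ ($\sigma\in\cS$) on
$\cA$. Nothing further is assumed about them.

A \emph{stochastic variable} $X$ is a measurable map from $\Omega$ to any
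measurable space. It generates the $\sigma$-algebra $\cA_X$, and
$W\preceq X$ means $\cA_W\subseteq\cA_X$. The restriction of a measure
$\nu$ to $\cA_X$ is denoted by $\nu^X$. We write $X\cip_s Y\mid Z$ when
$X$ and $Y$ are conditionally independent given $Z$ under \emph{every}
$\mP_\sigma$.

A \emph{decision variable} $K$ is any function on $\cS$, and
$\Lambda\preceq K$ means that $\Lambda$ is a function of $K$. The
identity function is $\Sigma$. We write $K\cip_v\Theta\mid\Phi$ when, for
each attained value $(\theta,\phi)$, the range of $K$ on
$\{\Theta=\theta,\Phi=\phi\}$ equals its range on $\{\Phi=\phi\}$.

Both $\cip_s$ and $\cip_v$ are separoids (CD, Section~2). We identify
variables that are equivalent under $\preceq$, and omit constant
variables from the notation.

\subsection{Ranking independence as a separoid}

Let $U$ be a nonempty set and $\kappa:U\to[0,\infty)$. Given functions
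$f,g,h$ on $U$ and values $\alpha,\beta,\gamma$, put
\[
  \kappa(\alpha,\beta,\gamma)
  =\inf\{\kappa(u):f(u)=\alpha,\ g(u)=\beta,\ h(u)=\gamma\},
\]
with $\inf\emptyset=\infty$, and similarly for other lists of functions.
Thus a list of values has finite rank exactly when it is attained. For
attained $\gamma$ put
$\kappa(\alpha\mid\gamma)=\kappa(\alpha,\gamma)-\kappa(\gamma)$.

\begin{definition}[Ranking independence]
  We write $f\cip_\kappa g\mid h$ if
  $\kappa(\alpha\mid\beta,\gamma)=\kappa(\alpha\mid\gamma)$ for all
  $\alpha$ and all attained $(\beta,\gamma)$.
\end{definition}

The next lemma is known in substance \citep{S94}.

\begin{lemma}
  \label{lem:rank}
  The relation $\cip_\kappa$ is a separoid on the functions on $U$.
  Moreover the following are equivalent.
  \begin{enumerate}
  \item $f\cip_\kappa g\mid h$.
  \item For each attained $\gamma$ there are $(-\infty,\infty]$-valued
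    functions $s,t$ with $\kappa(\alpha,\beta,\gamma)=s(\alpha)+t(\beta)$
    for all $\alpha,\beta$.
  \item There are real functions $s,t$ on $U$ such that, whenever
    $h(u_1)=h(u_2)$,
    \[
      m(u_1,u_2):=\kappa\bigl(f(u_1),g(u_2),h(u_1)\bigr)=s(u_1)+t(u_2).
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  See Appendix~\ref{app}.
\end{proof}

\section{Extended conditional independence}
\label{sec:eci}

From now on $V$ is the semilattice of \emph{mixed variables} $(X,K)$,
with $X$ stochastic and $K$ a decision variable, ordered componentwise.
Decision variables are \emph{complementary} if together they determine
the regime.

\begin{definition}[CD, Definitions~3.2 and~6.1]
  \label{def:eci}
  Let $\Theta,\Phi$ be complementary. We write
  $X\cip_e(Y,\Theta)\mid(Z,\Phi)$ if, for each $A\in\cA_X$ and each
  $\phi$, one $\cA_Z$-measurable function is a version of
  $\mP_\sigma(A\mid Y,Z)$ for all $\sigma\in\Phi^{-1}(\phi)$. The
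  \emph{pairwise} relation $X\cip_p(Y,\Theta)\mid(Z,\Phi)$ asks for such
  a function only for each two regimes in $\Phi^{-1}(\phi)$, not
  necessarily distinct.
\end{definition}

Using bounded functions of $X$ instead of events gives the same notions
(CD, Proposition~3.1). Common versions can be taken to have values in
$[0,1]$. By Propositions~3.2 and~3.3 of CD,
\begin{equation}
  \label{eq:split}
  X\cip_e(Y,\Theta)\mid(Z,\Phi)\iff
  X\cip_s Y\mid Z\ \text{ and }\ X\cip_e\Sigma\mid(Z,\Phi).
\end{equation}
Applying this to two regimes at a time gives the same equivalence for
$\cip_p$. The gap between the two relations is closed by a classical
argument of \citet{HS49}.

\begin{proposition}
  \label{prop:dom}
  Suppose that, for each $\phi$, the measures $\mP_\sigma^Z$ with
  $\Phi(\sigma)=\phi$ are dominated by a $\sigma$-finite measure. Then
  $X\cip_p(Y,\Theta)\mid(Z,\Phi)$ if and only if
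  $X\cip_e(Y,\Theta)\mid(Z,\Phi)$.
\end{proposition}

\begin{proof}
  See Appendix~\ref{app}.
\end{proof}

The hypothesis holds in each of the three settings of CD: countable
$\cS$, countably-valued $Z$, or a dominating regime in each
$\Phi^{-1}(\phi)$.

We seek a separoid on $V$ that extends $\cip_v$ and $\cip_p$. Two natural
attempts fail, already for finite models. The first is to put a prior on
$\cS$, as in Section~4 of CD.

\begin{example}[No prior will do]
  Let $\cS=\{1,\dots,5\}$, and let $K,\Theta,\Theta'$ be the indicators
  of $\{1,2\}$, $\{1,3\}$ and $\{1,3,4\}$. Then $K\cip_v\Theta$ and
  $K\cip_v\Theta'$. A prior $\pi$ making both pairs stochastically
  independent has $\pi_1(\pi_4+\pi_5)=\pi_2\pi_3$ and
  $\pi_1\pi_5=\pi_2(\pi_3+\pi_4)$. Subtracting gives
  $(\pi_1+\pi_2)\pi_4=0$, so $\pi$ cannot charge every regime.
\end{example}

The second is to start from the general definition in Section~7 of CD.
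For discrete $Z$, this declares $K\cip\Theta\mid Z$ when, for each $z$,
$K$ and $\Theta$ are variation independent on
$\{\sigma:\mP_\sigma(Z=z)>0\}$.

\begin{example}[Supports are not enough]
  \label{ex:support}
  Let $\cS=\{-1,1\}^2$, with coordinates $\Lambda_1,\Lambda_2$, and put
  $\Theta=\Lambda_1\Lambda_2$. Any two of these three variables are
  complementary and variation independent. Let $W,W'$ be independent
  random signs with means $\Lambda_1/2$ and $\Lambda_2/2$, and let
  $X=WW'$. All outcomes are possible in all regimes, so in the sense of
  CD
  \[
    \Theta\cip\Lambda_1,\quad W\cip\Theta\mid\Lambda_1,\quad
    \Theta\cip\Lambda_2\mid W,\quad X\cip\Theta\mid(W,\Lambda_2),\quad
    X\cip\Lambda_1\mid\Theta .
  \]
  By P1, P5 and P3, the first two statements give $\Theta\cip W$ and the
  next two give $\Theta\cip X\mid W$. Hence $X\cip\Theta$, and the last
  statement then gives $X\cip\Sigma$. This is false, as $X$ has mean
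  $\Theta/4$.
\end{example}

So the restrictions in Theorem~7.1 of CD cannot be lifted for the
relation to which it refers. A different definition is needed.

\section{A relative entropy approach}
\label{sec:entropy}

The source of the difficulty is that a stochastic variable is eliminated
by summation, and a decision variable by taking a union. On the scale of
large deviations both operations become infima. This suggests the
construction below, although our proofs use no limit theorem for
empirical distributions.

Write $D(\nu\|\mP)=\int\log(d\nu/d\mP)\,d\nu$ if $\nu\ll\mP$, and
$D(\nu\|\mP)=\infty$ otherwise. This is nonnegative, vanishes only for
$\nu=\mP$, and does not increase on restriction to a smaller
$\sigma$-algebra. We need two identities of a familiar Pythagorean type
\citep{Cs75}. They require no regular conditional distributions.

\begin{lemma}
  \label{lem:kl}
  Let $\mP$ be a probability measure on $\cA$.
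  \begin{enumerate}
  \item Let $\rho$ be a probability measure on $\cA_{XZ}$ with
    $D(\rho^Z\|\mP^Z)<\infty$, and let $r=d\rho^Z/d\mP^Z$. Then
    \[
      D(\rho\|\mP^{XZ})=D(\rho^Z\|\mP^Z)+D\bigl(\rho\|(r\mP)^{XZ}\bigr).
    \]
  \item Let $X$ and $Y$ be conditionally independent given $Z$ under
    $\mP$. Let $\mu_1,\mu_2$ be probability measures on
    $\cA_{XZ},\cA_{YZ}$ with the same restriction $\mu_0$ to $\cA_Z$.
    Let $d_i$ be the relative entropy of $\mu_i$ from the corresponding
    restriction of $\mP$, and suppose $d_1,d_2<\infty$. Then
    \begin{equation}
      \label{eq:min}
      \min\{D(\nu\|\mP):\nu\text{ extends }\mu_1,\mu_2\text{ to }\cA\}
      =d_1+d_2-d_0 .
    \end{equation}
    There is a probability measure $\mu_1\star\mu_2$ on $\cA_{XYZ}$, not
    depending on $\mP$, such that every extension $\rho$ of $\mu_1,\mu_2$
    to $\cA_{XYZ}$ satisfies
    \begin{equation}
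      \label{eq:pyth}
      D(\rho\|\mP^{XYZ})=d_1+d_2-d_0+D(\rho\|\mu_1\star\mu_2).
    \end{equation}
  \end{enumerate}
\end{lemma}

\begin{proof}
  See Appendix~\ref{app}.
\end{proof}

We now make a specific choice of ranking function. With $\nu$ ranging
over all probability measures on $\cA$, let
\[
  U=\{(\nu,\sigma):D(\nu\|\mP_\sigma)<\infty\},\qquad
  \kappa(\nu,\sigma)=D(\nu\|\mP_\sigma).
\]
A mixed variable $a=(X,K)$ determines a function $[a]$ on $U$ by
\[
  [a](\nu,\sigma)=\bigl(\nu^X,K(\sigma)\bigr).
\]
If $d\preceq a$ then $[d]$ is a function of $[a]$. However, $[ab]$ is
usually finer than the pair $([a],[b])$, since two margins do not
determine a joint law.

\begin{definition}[Mixed conditional independence]
  \label{def:mixed}
  Let $a=(X,K)$, $b=(Y,\Theta)$ and $c=(Z,\Phi)$ be any mixed variables.
  We write $a\cip_m b\mid c$ if
  \[
    X\cip_s Y\mid Z\qquad\text{and}\qquad[ac]\cip_\kappa[bc]\mid[c].
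  \]
\end{definition}

\subsection{Separoid properties}

\begin{theorem}
  \label{thm:main}
  For every family $\{\mP_\sigma:\sigma\in\cS\}$, the relation $\cip_m$
  is a separoid on $V$. It has the following special cases.
  \begin{enumerate}
  \item $K\cip_m\Theta\mid\Phi$ if and only if $K\cip_v\Theta\mid\Phi$.
  \item For complementary $\Theta$ and $\Phi$,
    $X\cip_m(Y,\Theta)\mid(Z,\Phi)$ if and only if
    $X\cip_p(Y,\Theta)\mid(Z,\Phi)$.
  \item $X\cip_m Y\mid(Z,\Sigma)$ if and only if $X\cip_s Y\mid Z$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $a,b,c$ be as in Definition~\ref{def:mixed}, and let
  $d=(W,\Lambda)$. For a point $u_i=(\nu_i,\sigma_i)$ of $U$ write
  $D_i(X)=D(\nu_i^X\|\mP_{\sigma_i}^X)$, which is finite. Since $\cip_s$
  is a separoid, in each axiom we need only check the second condition
  of Definition~\ref{def:mixed}.

  \medskip\noindent P1--P3. These follow from the same axioms for
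  $\cip_\kappa$. For P3, note that $[dc]$ is a function of $[bc]$.

  \medskip\noindent P4. Replacing $a,b,d$ by $ac,bc,dc$ changes neither
  hypothesis nor conclusion, so assume $c\preceq a$ and
  $c\preceq d\preceq b$. We are given $[a]\cip_\kappa[b]\mid[c]$, and
  hence $[a]\cip_\kappa[b]\mid[d]$. We must show
  $[ad]\cip_\kappa[b]\mid[d]$. By P1, P3 and P5 for $\cip_\kappa$, it is
  enough to prove
  \begin{equation}
    \label{eq:key}
    [ad]\cip_\kappa([b],\Sigma)\mid([a],[d]),
  \end{equation}
  where $\Sigma(\nu,\sigma)=\sigma$.

  We use Lemma~\ref{lem:rank}(iii). Let $u_1,u_2$ give the same values
  to $[a]$ and $[d]$, and put $\rho=\nu_1^{XW}$. The regimes
  $\sigma_1,\sigma_2$ agree on $K$ and $\Lambda$, so the quantity to be
  computed is
  \[
    m(u_1,u_2)=\inf\{D(\nu\|\mP_{\sigma_2}):\nu^{XW}=\rho,\ \nu^Y=\nu_2^Y\}.
  \]
  We have $X\cip_s W\mid Z$, and $\rho$ has margins $\nu_1^X=\nu_2^X$ and
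  $\nu_1^W=\nu_2^W$. Applying \eqref{eq:pyth} under $\mP_{\sigma_1}$
  gives
  \[
    D(\rho\|\rho^X\star\rho^W)=D_1(XW)-D_1(X)-D_1(W)+D_1(Z)=:s(u_1)<\infty .
  \]
  The left side involves no regime. So applying \eqref{eq:pyth} under
  $\mP_{\sigma_2}$ gives
  \[
    D(\rho\|\mP_{\sigma_2}^{XW})=s(u_1)+D_2(X)+D_2(W)-D_2(Z)<\infty .
  \]
  We also have $X\cip_s Y\mid W$, and $\rho$ agrees with $\nu_2^Y$ on
  $\cA_W$. By \eqref{eq:min},
  \begin{align*}
    m(u_1,u_2)&=D(\rho\|\mP_{\sigma_2}^{XW})+D_2(Y)-D_2(W)\\
              &=s(u_1)+\{D_2(X)+D_2(Y)-D_2(Z)\}.
  \end{align*}
  The term in braces depends only on $u_2$. This proves \eqref{eq:key}.

  \medskip\noindent P5. We are given $[ac]\cip_\kappa[bc]\mid[c]$ and
  $[abc]\cip_\kappa[bcd]\mid[bc]$. The second statement reduces to
  $[ac]\cip_\kappa[bcd]\mid[bc]$. Now P5 for $\cip_\kappa$ gives
  $[ac]\cip_\kappa[bcd]\mid[c]$.

  \medskip\noindent (i). Here all the functions involved depend on
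  $\sigma$ alone. Since $\kappa(\mP_\sigma,\sigma)=0$, every list of
  values has rank $0$ if it is attained on $\cS$, and rank $\infty$
  otherwise. The definition of $\cip_\kappa$ thus becomes that of
  $\cip_v$.

  \medskip\noindent (ii). Now $K$ is constant and $[bc]$ is equivalent to
  $(\nu^{YZ},\sigma)$. Both relations include $X\cip_s Y\mid Z$, so we
  assume this and use \eqref{eq:split}.

  Suppose that $\mu$ is a probability measure on $\cA_Z$ with densities
  $r_i=d\mu/d\mP_{\sigma_i}^Z$ ($i=1,2$), and put
  $Q_i=r_i\mP_{\sigma_i}$. If $A\in\cA_X$ and $w_i$ is any version of
  $\mP_{\sigma_i}(A\mid Z)$, then
  \begin{equation}
    \label{eq:tilt}
    Q_i(A\cap C)=\int_C w_i\,d\mu\qquad(C\in\cA_Z).
  \end{equation}

  First assume the pairwise property. Let $u_1,u_2$ agree on $[c]$, and
  take $\mu=\nu_1^Z=\nu_2^Z$. We may choose $w_1=w_2$ in
  \eqref{eq:tilt}, so $Q_1^{XZ}=Q_2^{XZ}$. Lemma~\ref{lem:kl}(i), applied
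  under each of the two regimes, gives
  \[
    D(\nu_1^{XZ}\|\mP_{\sigma_2}^{XZ})-D_2(Z)=D_1(XZ)-D_1(Z).
  \]
  By \eqref{eq:min}, therefore,
  \[
    \kappa\bigl([ac](u_1),[bc](u_2),[c](u_1)\bigr)
    =\{D_1(XZ)-D_1(Z)\}+D_2(YZ),
  \]
  and Lemma~\ref{lem:rank}(iii) applies.

  Conversely, assume $[ac]\cip_\kappa[bc]\mid[c]$ and let
  $\Phi(\sigma_1)=\Phi(\sigma_2)$. Let $p_i$ be the density of
  $\mP_{\sigma_i}^Z$ with respect to
  $\lambda=\mP_{\sigma_1}^Z+\mP_{\sigma_2}^Z$, and let $C_0=\{p_1p_2>0\}$.
  It suffices to show that $w_1=w_2$ $\lambda$-a.e.\ on $C_0$. For then
  the function equal to $w_1$ on $\{p_1>0\}$ and to $w_2$ elsewhere is a
  common version.

  We may suppose $\lambda(C_0)>0$. Take $\mu$ proportional to
  $\min(p_1,p_2)\lambda$. Then $r_i$ is bounded, so $u_i=(Q_i,\sigma_i)$
  lies in $U$, with rank $e_i=D(\mu\|\mP_{\sigma_i}^Z)$. Put
  \[
    \alpha=[ac](u_1),\qquad\beta_i=[bc](u_i),\qquad
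    \gamma=[c](u_1)=[c](u_2).
  \]
  A point at which $[bc]=\beta_i$ has regime $\sigma_i$ and $Z$-margin
  $\mu$, so its rank is at least $e_i$. Hence $\kappa(\beta_i,\gamma)=e_i$
  and $\kappa(\alpha,\beta_1,\gamma)=e_1$. It follows that
  $\kappa(\alpha\mid\beta_2,\gamma)=\kappa(\alpha\mid\beta_1,\gamma)=0$.
  By Lemma~\ref{lem:kl}(i),
  \[
    e_2=\kappa(\alpha,\beta_2,\gamma)\ge D(Q_1^{XZ}\|\mP_{\sigma_2}^{XZ})
    =e_2+D(Q_1^{XZ}\|Q_2^{XZ}).
  \]
  So $Q_1^{XZ}=Q_2^{XZ}$. By \eqref{eq:tilt}, $w_1=w_2$ a.e.\ for $\mu$,
  which is equivalent to $\lambda$ on $C_0$.

  \medskip\noindent (iii). This is (ii) with $\Phi=\Sigma$ and $\Theta$
  constant.
\end{proof}

\begin{corollary}
  \label{cor:main}
  Take any collection of true statements of the forms $\cip_s$,
  $\cip_v$, $\cip_e$ and $\cip_p$, reading the first as conditional on
  $\Sigma$. Apply P1--P5 in $V$, with no restriction on the intermediate
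  statements. Then:
  \begin{enumerate}
  \item any conclusion involving only decision variables holds for
    $\cip_v$;
  \item any conclusion $X\cip(Y,\Theta)\mid(Z,\Phi)$, with $\Theta,\Phi$
    complementary, holds for $\cip_p$;
  \item a conclusion as in (ii) holds for $\cip_e$ if its own
    conditioning variables satisfy the hypothesis of
    Proposition~\ref{prop:dom}.
  \end{enumerate}
\end{corollary}

\begin{proof}
  The premisses hold for $\cip_m$, and hence so does everything deduced
  from them. Now use Theorem~\ref{thm:main} and
  Proposition~\ref{prop:dom}.
\end{proof}

This contains Corollaries~4.5 and~4.6 and Propositions~5.1 and~5.2 of
CD. Because it admits variation premisses, it goes beyond them even when
$\cS$ and $\Omega$ are finite.

\subsection{Finite-valued variables}

Let $X,Y,Z$ take finitely many values, with joint mass function
$p_\sigma$. For a sample $(\bx,\by,\bz)$ of size $n$, the \emph{profile
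  likelihood} of $(K,\Theta,\Phi)$ is
\[
  L_n(\bx,\by,\bz;k,\theta,\phi)
  =\sup\Bigl\{\prod_{j=1}^n p_\sigma(x_j,y_j,z_j):
  (K,\Theta,\Phi)(\sigma)=(k,\theta,\phi)\Bigr\},
\]
with $\sup\emptyset=0$.

\begin{proposition}
  \label{prop:profile}
  Suppose $X\cip_s Y\mid Z$. Then $(X,K)\cip_m(Y,\Theta)\mid(Z,\Phi)$ if
  and only if, for every $n\ge1$, there are nonnegative functions
  $F_n,G_n$ with
  \[
    L_n(\bx,\by,\bz;k,\theta,\phi)
    =F_n(\bx,\bz,k,\phi)\,G_n(\by,\bz,\theta,\phi).
  \]
\end{proposition}

\begin{proof}
  See Appendix~\ref{app}.
\end{proof}

This answers the first question of Section~\ref{sec:intro}. For finite
data, $K\cip_m R\mid T$ says that the profile likelihood of $K$ depends on
the data, up to a constant factor, only through $T$. That is the
L-sufficiency of \citet{R84}, required for every number of replicates.
It also locates the fault in Example~\ref{ex:support}. The likelihood
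$(2+w\theta\lambda_2)/4$ does not factorise, so
$\Theta\cip_m\Lambda_2\mid W$ fails.

\section{Common versions}
\label{sec:common}

We now ask whether $\cip_p$ can be replaced by $\cip_e$ in undominated
models. The answer depends on whether variation premisses are allowed.

\subsection{With variation premisses}

\begin{theorem}
  \label{thm:nogo}
  There is a model with Euclidean variables, depending measurably on a
  Euclidean parameter, in which P1--P5 lead from true $\cip_v$ and
  $\cip_e$ statements to a false $\cip_e$ statement. Thus no separoid on
  $V$ satisfies Theorem~\ref{thm:main}(i) and (ii) with $\cip_e$ in place
  of $\cip_p$.
\end{theorem}

\begin{proof}
  Let $I=\{0,1\}\times\mR^2$. For $t=(\varepsilon,v_0,v_1)\in I$ write
  $\varepsilon(t)=\varepsilon$, and let $C_t\subset\mR^2$ be the graph of
  $\xi\mapsto\varepsilon\xi^2+v_1\xi+v_0$ over $[0,1]$. Let $\mu_t$ be the
  law of the point of $C_t$ whose abscissa is uniform on $[0,1]$.
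  Distinct graphs meet in at most two points, so $\mu_{t'}(C_t)=0$ for
  $t'\ne t$.

  Take $\cS=I^2$, with coordinates $K,\Theta$. In regime $(k,\theta)$ let
  $Z_1\sim\mu_k$ and $Z_2\sim\mu_\theta$ be independent. Let $X$ equal $1$
  almost surely if $k=\theta$ and $\varepsilon(k)=1$, and $0$ almost
  surely otherwise. Put $Z=(Z_1,Z_2)$. Almost surely in that regime,
  \[
    X=\varepsilon(k)\one_{C_k}(Z_2)=\varepsilon(\theta)\one_{C_\theta}(Z_1).
  \]
  So the following statements are true:
  \begin{gather*}
    K\cip_v\Theta,\qquad Z_1\cip_e\Theta\mid K,\qquad
    Z_2\cip_e(Z_1,K)\mid\Theta,\\
    X\cip_e\Theta\mid(Z,K),\qquad X\cip_e K\mid(Z,\Theta).
  \end{gather*}
  We use P1 freely. By P5 the first two give $(Z_1,K)\cip\Theta$, and the
  third then gives $(Z_1,K)\cip(Z_2,\Theta)$. By P4 and P3,
  $K\cip\Theta\mid Z$. With the fourth statement, P5 and P3 give
  $X\cip\Theta\mid Z$. With the fifth, P5 gives $X\cip\Sigma\mid Z$.

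  Suppose that $w(Z)$ were a version of $\mP_\sigma(X=1\mid Z)$ in every
  regime. The Borel set $N=\{w=1\}\subseteq\mR^4$ would then satisfy
  $(\mu_t\otimes\mu_t)(N)=\varepsilon(t)$ for all $t$. Fix $\varepsilon$
  and average $\mu_t\otimes\mu_t$ over standard normal $(v_0,v_1)$. Given
  two distinct abscissae, the two ordinates are an invertible affine
  function of $(v_0,v_1)$. So for either value of $\varepsilon$ the
  average is equivalent to Lebesgue measure on $([0,1]\times\mR)^2$. Yet
  one average gives $N$ probability $0$ and the other gives it
  probability $1$, a contradiction.
\end{proof}

\subsection{Without variation premisses}

The rule left open by CD is
\begin{itemize}
\item[P$4''$.] $X\cip_e(Y,\Theta)\mid(Z,\Phi)$ and $W\preceq X$
  $\ \Rightarrow\ $ $X\cip_e(Y,\Theta)\mid(Z,W,\Phi)$.
\end{itemize}
Its validity for countably generated $\cA_W$, and its failure in general,
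are in substance contained in the work of \citet{B61} on sufficient
subfields. \citet{F21} proves the counterpart for kernels on standard
spaces. We add the exact dividing line, and its consequence for
deductions.

\begin{definition}
  A stochastic variable $W$ is \emph{countably reducible} if, for every
  family $(B_\sigma)_{\sigma\in\cS}$ in $\cA_W$, there is a countably
  generated $\cG\subseteq\cA_W$ that contains, for each $\sigma$, an
  event $\mP_\sigma$-almost surely equal to $B_\sigma$.
\end{definition}

This is a property of the laws of $W$ on its value space. It holds
whenever $\cS$ is countable, and for arbitrary $\cS$ whenever $W$ takes
values in a standard Borel space. By joining countably many choices of
$\cG$, we may allow countably many events for each $\sigma$. Every event
in $\cA_{WW'}$ is generated by countably many events from $\cA_W$ and
$\cA_{W'}$, so the property is preserved by joins. Let $V_0$ be the
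semilattice of mixed variables with countably reducible stochastic part.

\begin{theorem}
  \label{thm:common}
  \leavevmode
  \begin{enumerate}
  \item P$4''$ holds whenever $W$ is countably reducible.
  \item For any family of laws of $W$ that is not countably reducible,
    P$4''$ fails in some model in which $W$ has these laws.
  \item There is a separoid on $V_0$ that agrees with $\cip_e$ on all
    statements of the form in Definition~\ref{def:eci}. Hence every
    deduction by P1--P5 in $V_0$, from $\cip_e$ premisses to a conclusion
    of that form, is valid for $\cip_e$, whatever the regime space.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (i). By \eqref{eq:split} we need only show
  $X\cip_e\Sigma\mid(Z,W,\Phi)$. Fix $\phi$ and $A\in\cA_X$. For each
  $\sigma$, a version of $\mP_\sigma(A\mid Z,W)$ is measurable with
  respect to $\cA_Z$ together with countably many events of $\cA_W$. So
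  there is one countably generated $\cG\subseteq\cA_W$ with
  \[
    \mP_\sigma(A\mid Z,W)=\mP_\sigma(A\mid\cA_Z\vee\cG)
    \quad\text{a.s.\ }[\mP_\sigma]\quad\text{for all }\sigma .
  \]
  We now follow Burkholder's martingale argument. Let $(\Pi_n)$ be
  successively finer finite partitions generating $\cG$. For
  $B\in\cA_X$, let $w_B$ be a version of $\mP_\sigma(B\mid Z)$ common to
  $\Phi^{-1}(\phi)$. With ratios having zero denominator set to $0$,
  \[
    v_n=\sum_{B\in\Pi_n}\one_B\,w_{A\cap B}/w_B
  \]
  is a version of the conditional probability of $A$ given $\cA_Z$ and
  $\Pi_n$, in each of these regimes. By martingale convergence,
  $\min(1,\limsup_n v_n)$ is the required common version.

  \medskip\noindent (ii). Let $(Q_\sigma)$ be the laws, on $(F,\cF)$, and
  let $(B_\sigma)$ be a family in $\cF$ for which the definition fails.
  Take $\Omega=F\times\cS\times\{0,1\}$ with the product
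  $\sigma$-algebra, all subsets of the last two factors being measurable.
  Call the coordinates $W,Z,T$. Let $\mP_\sigma$ be the image of
  $Q_\sigma$ under $x\mapsto(x,\sigma,\one_{B_\sigma}(x))$, and put
  $X=(W,T)$.

  Then $X\cip_e\Sigma\mid Z$, since $\mP_Z(A)$ is a common version for
  $A\in\cA_X$. Suppose $w(W,Z)$ were a common version of
  $\mP_\sigma(T=1\mid W,Z)$. Being product measurable, $w$ is measurable
  for $\cF_0\otimes2^\cS$ with $\cF_0\subseteq\cF$ countably generated.
  For each $\sigma$ the set $\{x:w(x,\sigma)=1\}$ then lies in $\cF_0$ and
  equals $B_\sigma$ almost surely under $Q_\sigma$. This contradicts the
  choice of $(B_\sigma)$.

  \medskip\noindent (iii). We use a disjunctive symmetrisation, a device
  found in \citet{RERS} and \citet{F21}. Keep the notation $a,b,c,d$ from
  the proof of Theorem~\ref{thm:main}. Write $a\lhd c$ if $K\preceq\Phi$
  and $X\cip_e\Sigma\mid(Z,\Phi)$. Then:
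  \begin{enumerate}[label=(\alph*)]
  \item $b\lhd b$; and if $b\lhd c$ and $d\preceq b$, then $d\lhd c$.
  \item If $b\lhd c$ and $d\lhd bc$, then $bd\lhd c$.
  \item If $b\lhd c$ and $d\preceq b$, then $b\lhd cd$.
  \item If $a\lhd c$ and $X\cip_s W\mid Z$, then $a\lhd cd$.
  \end{enumerate}
  Property (a) is immediate, and in (d) the same common versions serve.
  In (b) and (c) all the decision parts are functions of $\Phi$. Then (c)
  is part (i), and (b) is the rule that $Y\cip_e\Sigma\mid(Z,\Phi)$ and
  $W\cip_e\Sigma\mid(Y,Z,\Phi)$ imply $(Y,W)\cip_e\Sigma\mid(Z,\Phi)$,
  which holds without conditions (CD, Proposition~3.7).

  Declare $a\cip b\mid c$ when $X\cip_s Y\mid Z$ and at least one of
  $a\lhd c$, $b\lhd c$ holds. P1 is clear, P2 and P3 follow from (a), and
  P4 follows from (c) and (d). For P5 there is nothing to prove if
  $a\lhd c$, so suppose $b\lhd c$. If $d\lhd bc$, then $bd\lhd c$ by (b).
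  Otherwise $a\lhd bc$, and (b) and (a) give $a\lhd c$.

  Finally let $K$ be constant and $\Theta,\Phi$ complementary. If
  $b\lhd c$, then $\Phi$ determines the regime, so $a\lhd c$ holds
  trivially. The relation thus reduces to the right side of
  \eqref{eq:split}.
\end{proof}

For an instance of (ii), let $\cS$ be uncountable and let
$W=(W_\tau)_{\tau\in\cS}$ consist of independent fair bits in every
regime. A countably generated $\cG\subseteq\cA_W$ involves only countably
many coordinates, so it is independent of $B_\sigma=\{W_\sigma=1\}$ for
some $\sigma$.

\section{Applications}
\label{sec:app}

\begin{example}[Two cuts]
  Let $T_1,T_2\preceq R$ be statistics, and let $X$ be a later outcome.
  For $i=1,2$, let $K_i,\Lambda_i$ be complementary, with
  $K_i\cip_v\Lambda_i$ and $T_i\cip_e\Lambda_i\mid K_i$. Suppose that
  $T_1$ is a cut for $R$ and $T_2$ is a cut for $(R,X)$:
  \[
    R\cip_e K_1\mid(T_1,\Lambda_1),\qquad
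    (R,X)\cip_e K_2\mid(T_2,\Lambda_2).
  \]
  Let the parameter of interest $\Psi$ be a function of $K_1$ and also a
  function of $K_2$.

  P5 gives $\Lambda_i\cip_m(K_i,T_i)$, whence
  $K_i\cip_m\Lambda_i\mid T_i$. Combining this with the displayed
  statements and reducing $K_i$ to $\Psi$, we find
  \[
    \Psi\cip_m R\mid T_1,\qquad\Psi\cip_m(R,X)\mid T_2 .
  \]
  The second gives $\Psi\cip_m X\mid R$ by P4 and P3. So, by P5,
  \[
    \Psi\cip_m(R,X)\mid T_1 .
  \]
  For finite-valued variables, $T_1$ is therefore L-sufficient for $\Psi$
  in the enlarged data, although it was not assumed to be a cut there.

  In general, suppose also that $X\cip_e\Sigma\mid(T_1,\Psi)$, so that
  the law of $X$ given $T_1$ depends at most on $\Psi$. Then P3 and P5
  give $X\cip_p\Sigma\mid T_1$. In a dominated model, one conditional law
  of $X$ given $T_1$ thus serves in all regimes. Every premiss and the
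  conclusion are classical statements, but the intermediate ones are not.
\end{example}

\begin{example}[Influence diagrams with constrained decisions]
  Consider a finite directed acyclic graph whose nodes are decision and
  stochastic variables. Suppose that the decision nodes are complementary
  and come first in some topological order. Let each decision node be
  variation independent of the earlier nodes given its parents, so that
  an arrow between decisions records that one limits the options for the
  other. Let each stochastic node satisfy the corresponding $\cip_p$
  statement.

  In any semigraphoid these ordered local statements imply every
  statement given by $d$-separation \citep{VP90}. By
  Theorem~\ref{thm:main}, every $d$-separation in the graph therefore
  holds for $\cip_m$. Decision nodes may occur in any of the three
  positions, or be left out.
\end{example}

\section{Discussion}
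\label{sec:disc}

Theorem~\ref{thm:main} shows that stochastic, variation and pairwise
extended conditional independence are parts of one separoid, and it
gives a meaning to every statement met in the course of a deduction.
Theorems~\ref{thm:nogo} and~\ref{thm:common} describe the price of
insisting on a version common to all regimes. For standard Borel
variables there is none, so long as the premisses are all extended
statements. Once variation premisses enter, some condition such as
domination is unavoidable.

We do not claim that $\cip_m$ is the only separoid with the properties in
Theorem~\ref{thm:main}. It would be interesting to characterise it among
them, and to know which rules beyond P1--P5 it obeys.

\appendix

\section{Appendix}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
  (i)$\Rightarrow$(ii). Take $s(\alpha)=\kappa(\alpha\mid\gamma)$ and
  $t(\beta)=\kappa(\beta,\gamma)$. If $(\beta,\gamma)$ is not attained,
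  both sides are infinite.

  (ii)$\Rightarrow$(iii). Evaluate the functions belonging to
  $\gamma=h(u)$ at $f(u)$ and $g(u)$. The two values are finite, since
  their sum is at most $\kappa(u)$.

  (iii)$\Rightarrow$(i). Let $s_0,t_0$ be the infima of $s,t$ on a
  nonempty level set $\{h=\gamma\}$. They are finite because $m\ge0$. For
  $u_1,u_2$ in this set, put $\alpha=f(u_1)$ and $\beta=g(u_2)$. Taking
  infima of $m$ gives
  \[
    \kappa(\alpha,\gamma)=s(u_1)+t_0,\quad
    \kappa(\beta,\gamma)=s_0+t(u_2),\quad
    \kappa(\gamma)=s_0+t_0 .
  \]
  So $\kappa(\alpha\mid\beta,\gamma)=s(u_1)-s_0=\kappa(\alpha\mid\gamma)$.
  If $(\alpha,\gamma)$ is not attained, both conditional ranks are
  infinite.

  P1 follows from the symmetry of (ii), and P2 is immediate. Let $\delta$
  denote a value of a function of $g$. Taking the infimum of
  $\kappa(\alpha,\beta,\gamma)=\kappa(\alpha\mid\gamma)+\kappa(\beta,\gamma)$
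  over those $\beta$ that give $\delta$ yields
  $\kappa(\alpha\mid\delta,\gamma)=\kappa(\alpha\mid\gamma)$, which is
  P3. Then $\kappa(\alpha\mid\beta,\delta,\gamma)
  =\kappa(\alpha\mid\beta,\gamma)=\kappa(\alpha\mid\delta,\gamma)$, which
  is P4. With $\delta$ now a value of an arbitrary function, the
  premisses of P5 give $\kappa(\alpha\mid\beta,\delta,\gamma)
  =\kappa(\alpha\mid\beta,\gamma)=\kappa(\alpha\mid\gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
  Only one direction needs proof, and by \eqref{eq:split} we may take $Y$
  constant. Fix $\phi$ and $A\in\cA_X$. A dominated family has a
  countable subfamily with the same common null sets \citep{HS49}. So
  there are $\sigma_n\in\Phi^{-1}(\phi)$ such that
  $\lambda=\sum_n2^{-n}\mP_{\sigma_n}^Z$ dominates $\mP_\sigma^Z$ for all
  $\sigma\in\Phi^{-1}(\phi)$. Let $p_n=d\mP_{\sigma_n}^Z/d\lambda$, and
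  let $C_n$ be the event that $n$ is the least index with $p_n>0$. These
  events are disjoint and cover $\Omega$ up to a $\lambda$-null set.

  Choose versions $w_n$ of $\mP_{\sigma_n}(A\mid Z)$ and put
  $w=\sum_n\one_{C_n}w_n$. For $\sigma\in\Phi^{-1}(\phi)$, a version
  common to $\sigma$ and $\sigma_n$ equals $w_n$ $\lambda$-a.e.\ on
  $C_n$, and hence $\mP_\sigma$-a.s.\ on $C_n$. So $w$ is a version of
  $\mP_\sigma(A\mid Z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
  Suppose that, on some $\sigma$-algebra, $r$ is a probability density
  with respect to $\mP$ and $\log r$ is $\rho$-integrable. Then
  $\rho(r=0)=0$, so $\rho\ll\mP$ if and only if $\rho\ll r\mP$. In that
  case the two densities of $\rho$ differ by the factor $r$. Thus, with
  infinite values allowed,
  \begin{equation}
    \label{eq:change}
    D(\rho\|\mP)=\int\log r\,d\rho+D(\rho\|r\mP).
  \end{equation}
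  This gives (i).

  For (ii), let $r_i$ be the density of $\mu_i$. Put $r=r_1r_2/r_0$ on
  $\{r_0>0\}$ and $r=0$ elsewhere, and let $\nu=r\mP$. For
  $A\in\cA_{XZ}$ and $B\in\cA_{YZ}$, conditional independence gives
  \begin{align*}
    \nu(A\cap B)
    &=\int_{\{r_0>0\}}\frac{\mE(\one_Ar_1\mid Z)}{r_0}\,
      \frac{\mE(\one_Br_2\mid Z)}{r_0}\,r_0\,d\mP\\
    &=\int\mu_1(A\mid Z)\,\mu_2(B\mid Z)\,d\mu_0 .
  \end{align*}
  So $\nu$ is a probability measure extending $\mu_1$ and $\mu_2$. The
  sets $A\cap B$ form a $\pi$-system generating $\cA_{XYZ}$, so
  $\mu_1\star\mu_2:=\nu^{XYZ}$ does not depend on $\mP$.

  Each $\log r_i$ is $\mu_i$-integrable, with integral $d_i$. Hence
  $\int\log r\,d\rho=d_1+d_2-d_0$ for every extension $\rho$, and
  \eqref{eq:change} gives \eqref{eq:pyth}. It follows that $d_1+d_2-d_0$
  is a lower bound in \eqref{eq:min}, and $\nu$ attains it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
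  Fix $\phi$. For a distribution $q$ on the product of the three value
  sets, let
  \[
    \ell(q;k,\theta)=\inf\Bigl\{-\sum q\log p_\sigma:
    (K,\Theta,\Phi)(\sigma)=(k,\theta,\phi)\Bigr\}\in[0,\infty].
  \]
  Let $\mu_1,\mu_2,\mu_0$ be the margins of $q$ on $(X,Z)$, $(Y,Z)$ and
  $Z$. Put $\alpha=(\mu_1,k,\phi)$, $\beta=(\mu_2,\theta,\phi)$ and
  $\gamma=(\mu_0,\phi)$. Since
  $p_\sigma(x,y,z)p_\sigma(z)=p_\sigma(x,z)p_\sigma(y,z)$, equation
  \eqref{eq:min} gives
  \begin{equation}
    \label{eq:ell}
    \kappa(\alpha,\beta,\gamma)
    =\ell(q;k,\theta)-H(\mu_1)-H(\mu_2)+H(\mu_0),
  \end{equation}
  where $H$ is Shannon entropy. Regimes in which $q$ charges an
  impossible outcome contribute $\infty$ to both sides. In particular we
  may write $\ell(q;k,\theta)=\ell(\alpha,\beta)$. When $q$ is the
  empirical distribution of a sample, $L_n=\exp(-n\ell)$.

  If $\cip_m$ holds, Lemma~\ref{lem:rank}(ii) and \eqref{eq:ell} give the
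  factorisation for those $(\bz,\phi)$ with $\gamma$ attained. For all
  other $(\bz,\phi)$ we have $L_n=0$.

  Conversely, the factorisation gives
  \begin{equation}
    \label{eq:rect}
    \ell(\alpha,\beta)+\ell(\alpha',\beta')
    =\ell(\alpha,\beta')+\ell(\alpha',\beta)
  \end{equation}
  whenever $\mu_1,\mu_1',\mu_2,\mu_2'$ are rational and have the same
  $Z$-margin. Indeed they are then the empirical distributions of
  $(\bx,\bz)$, $(\bx',\bz)$, $(\by,\bz)$ and $(\by',\bz)$ for a single
  $\bz$.

  If $(1-\eta)q\le q'\le(1+\eta)q$ with $0<\eta<1$, the same inequalities
  hold between $\ell(q;k,\theta)$ and $\ell(q';k,\theta)$, because
  $-\log p_\sigma\ge0$. Approximate the $Z$-margin and the four
  conditional distributions by rational ones with the same supports,
  using the couplings $q=\mu_1\mu_2/\mu_0$. This removes the rationality
  assumption from \eqref{eq:rect}.

  By \eqref{eq:ell}, equation \eqref{eq:rect} also holds for
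  $\kappa(\cdot,\cdot,\gamma)$. For attained $\gamma$, fix
  $(\alpha',\beta')$ with $\kappa(\alpha',\beta',\gamma)<\infty$. Then
  Lemma~\ref{lem:rank}(ii) holds with
  $s(\alpha)=\kappa(\alpha,\beta',\gamma)$ and
  $t(\beta)=\kappa(\alpha',\beta,\gamma)-\kappa(\alpha',\beta',\gamma)$.
\end{proof}

\end{document}
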